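# A Shorter Analysis of Accurate Byzantine Agreement with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Accurate Byzantine Agreement (ABA) algorithm of Garg, Bridgman and Balasubramanian combines Byzantine agreement with a weighted vote. We reprove its three main accuracy guarantees for $n$ synchronous processes with $f$ faults, where $n\ge 3f+1$. The deterministic guarantee, for the variant that updates weights only after mistakes, was originally derived from an invariant on how the weights evolve. We show that no invariant is needed: it suffices to examine the first mistake. For the at-least-one guarantee, with uniform initial weights and penalty $\epsilon$, we keep the classical potential but replace the second-order estimate of the logarithm by the expansion of a square. This gives the original bound for all $\epsilon\le 3/4$, whereas the original proof needs $\epsilon<0.684$. We also determine exactly which $\epsilon$ allow that bound. The probabilistic guarantee, for independent proposals and weights in $[0,1]$, is proved by the usual moment argument.

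**Keywords:** Byzantine Agreement, Weighted Majority, Mistake Bounds

## 1 Introduction

A group of processes that repeatedly decides whether to take an action needs its decisions to be right as well as unanimous. Garg, Bridgman and Balasubramanian [GBB11] formalized this as Accurate Byzantine Agreement, in which the environment reveals the correct bit after every decision. Their algorithm takes a weighted vote and reduces the weights of wrong voters. It does so either after mistakes only, in the variant ABA(UI), or after every iteration, in the variant ABA(UA).

Their main result consists of three guarantees, called deterministic, probabilistic and at-least-one accuracy (Theorems 2, 4 and 6–7 of [GBB11]). In this paper, we prove all three. The only result we import for them is the Byzantine agreement protocol that the algorithm calls as a subroutine [PSL80, LSP82].

The only proof of deterministic accuracy that we know is the original one. It estimates the faulty and non-faulty weights after an update and deduces that their ratio never increases. However, under the hypotheses of that theorem no update ever takes place, and this can be seen directly.

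At-least-one accuracy is the weighted majority bound of Littlestone and Warmuth [LW94]. The shortest proofs we know [AHK12, Haz19], like the one in [GBB11], compare one weight with the total weight. They then take logarithms and apply the Taylor estimate $-\ln(1-\epsilon)\le\epsilon+\epsilon^2$. Probabilistic accuracy is a weighted Chernoff bound [Che52, Rag88]. Recent work on agreement with predictions [DMM+26, DDG26] studies resilience and communication cost rather than the correctness of the decided bit.

Our contributions are as follows.

- *Deterministic Accuracy*: We give a three-sentence proof for ABA(UI) that never analyzes a weight update. This is our main simplification. We also complete the proof, sketched in [GBB11], that ABA(UI) makes finitely many mistakes if accurate processes always hold a majority of the non-faulty weight.
- *At-Least-One Accuracy*: For uniform initial weights, we obtain the bound of [GBB11] on a wider range of $\epsilon$, with $1+x\le e^x$ as the only analytic fact. The potential argument is that of [LW94], and our simplification concerns only its last step. Some restriction on $\epsilon$ is necessary, since the bound is false at $\epsilon=0.9$.
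- *Probabilistic Accuracy*: We include a direct proof for independent proposals and weights in $[0,1]$. It is the standard argument, and we claim no simplification here.

We do not revisit Theorem 5 of [GBB11], which concerns expected weights when the faulty processes vote at random.

## 2 Model and Definitions

Processes $P_1,\dots,P_n$ communicate synchronously over reliable point-to-point links. A fixed set of at most $f$ processes is *faulty* and behaves arbitrarily. Except in Section 5, we assume $n\ge 3f+1$.

Every iteration has a correct bit, and every non-faulty process proposes a bit. A non-faulty process is *accurate* in an iteration if it proposes the correct bit. An iteration is a *mistake* if the decided bit is not the correct one.

Each $P_i$ has a weight $w_i\ge0$, and the non-faulty processes have positive total weight. Table 1 lists our notation. Weights are measured before the update of the current iteration, and a subscript $0$ marks an initial value. Logarithms are natural.

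Table 1: Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $p$ | non-faulty weight | $q$ | faulty weight |
| $a$ | accurate weight | $\Phi$ | total weight $p+q$ |
| $\alpha$ | accuracy ratio $a/p$ | $r$ | fault ratio $q/p$ |
| $\epsilon$ | penalty, $0<\epsilon<1$ | $\theta$ | $1-\epsilon/2$ |

We use the following classical result [PSL80, LSP82]. If $n\ge3f+1$, there is a deterministic protocol, running in a bounded number of rounds, in which all non-faulty processes output the same bit. If they all have the same input, that input is the output.

## 3 The ABA Algorithm

All non-faulty processes start with the same weight vector. In each iteration they perform the following steps [GBB11].

1. Send the proposal to everyone. Record the bit received from $P_j$ as $V[j]$, with default $0$.
2. Run Byzantine agreement on each entry $V[j]$.
3. Decide the bit whose entries in $V$ have the larger total weight, with ties going to $0$.
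4. Learn the correct bit from the common feedback.
5. Multiply $w_j$ by $1-\epsilon$ for every wrong entry $V[j]$. ABA(UI) does this only after a mistake, and ABA(UA) does it always.

**Theorem 1** *(Agreement and Termination) Every iteration of either variant terminates, and the non-faulty processes hold the same vector $V$, decision and weights. The entry of each non-faulty process in $V$ is its proposal.*

**Proof:** Step 2 terminates with a common $V$. It preserves the proposal of a non-faulty sender, because all non-faulty processes received that proposal in Step 1. The decision and the new weights depend only on $V$, the old weights and the feedback, so they are common by induction. ■

## 4 Accuracy Guarantees of the ABA Algorithm

We use two standard facts about a weighted vote [LW94]. The deterministic and probabilistic guarantees need only the first.

**Lemma 1** *(Cost of a Mistake) In either variant, (i) $a\le\Phi/2$ in every mistake, and (ii) $\Phi\le\theta^m\Phi_0$ after $m$ mistakes.*

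**Proof:** In a mistake, the wrong entries carry at least half of the weight, and none of them belongs to an accurate process. This gives (i). Step 5 then removes at least $\epsilon\Phi/2$ of the weight. Weights never increase, so (ii) follows. ■

### 4.1 Deterministic Accuracy

**Theorem 2** *(Deterministic Accuracy) If $\alpha>(1+r_0)/2$ in every iteration, then ABA(UI) makes no mistake.*

**Proof:** Suppose there is a mistake, and consider the first one. No weight has changed yet, so
$$a=\alpha p_0>(1+r_0)p_0/2=\Phi/2.$$
This contradicts Lemma 1(i). ■

If $\alpha\ge 1/2+d$ and $r_0<2d$, the hypothesis holds. Hence Theorem 2 contains Theorem 2 of [GBB11], including the case $\alpha\ge3/4$, $r_0<1/2$. The proof applies to any rule that leaves the weights alone after a correct decision.

Looking at the $m$-th mistake instead of the first handles an arbitrary initial fault ratio.

**Theorem 3** *(Accuracy after Initial Mistakes) Let $0<d\le1/2$, and suppose $\alpha\ge1/2+d$ in every iteration. If ABA(UI) makes an $m$-th mistake, then*
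$$m\le 1+\frac{\ln\big((1+r_0)/(1+2d)\big)}{\ln(1+\epsilon d/\theta)}.$$

**Proof:** Each earlier mistake multiplies $p$ by at least $1-\epsilon(1/2-d)=\theta+\epsilon d$. At the $m$-th mistake, Lemma 1 therefore gives
$$(1/2+d)(\theta+\epsilon d)^{m-1}p_0\;\le\; a\;\le\;\theta^{m-1}(1+r_0)p_0/2 .$$
Solving for $m$ gives the claim. ■

Theorem 3 of [GBB11] asserts that the number of mistakes is finite, and it also allows $\alpha>1/2$ with no margin. The sketch given there does not cover that case, which we prove in the appendix.

### 4.2 Probabilistic Accuracy

We fix an iteration and condition on everything that precedes it. The independence assumed below is implicit in the use of Chernoff's bound in [GBB11].

**Theorem 4** *(Probabilistic Accuracy) Let $0<d<1/2$. Suppose that all weights lie in $[0,1]$, that $r<2d$, and that the non-faulty processes are accurate independently, with probabilities $\beta_i>1/2+d$. Put $\mu=p(1/2+d)$ and $\delta=(2d-r)/(2d+1)$. In either variant, the iteration is a mistake with probability less than*
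$$\left(\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\right)^{\mu}.$$

**Proof:** We have $0<\delta<1$ and $(1-\delta)\mu=p(1+r)/2=\Phi/2$. By Lemma 1(i), a mistake implies $(1-\delta)^a\ge(1-\delta)^{(1-\delta)\mu}$. Convexity gives $(1-\delta)^x\le1-\delta x$ for $x\in[0,1]$. With $i$ ranging over the non-faulty processes, independence yields
$$E\big[(1-\delta)^a\big]\le\prod_i(1-\delta w_i\beta_i)\le e^{-\delta\sum_i w_i\beta_i}<e^{-\delta\mu}.$$
Markov's inequality finishes the proof. ■

### 4.3 At-Least-One Accuracy

A mistake multiplies the total weight by at most $\theta$, while a wrong vote multiplies the voter's weight by at least $1-\epsilon$. Since
$$\theta^2=(1-\epsilon)+\epsilon^2/4,\tag{1}$$
two mistakes almost pay for one wrong vote. This identity replaces the Taylor estimate.

**Theorem 5** *(At-Least-One Accuracy) Let all initial weights be $1/n$. Suppose that, over some number of initial iterations, one process has a wrong entry in $V$ at most $b$ times. Then the number $m$ of mistakes of either variant in these iterations satisfies*
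$$m\le cb+(2/\epsilon)\ln n\qquad\text{for every } c \text{ with } \theta^c\le1-\epsilon .$$
*One may always take $c=2+\epsilon/(2-2\epsilon)$. In particular, for $\epsilon\le3/4$,*
$$m\le2(1+\epsilon)b+(2/\epsilon)\ln n.\tag{2}$$

**Proof:** That process retains weight at least $(1-\epsilon)^b/n\ge\theta^{cb}/n$, and the total weight is at most $\theta^m$ by Lemma 1(ii). If $m>cb$, it follows that
$$1/n\le\theta^{m-cb}\le e^{-\epsilon(m-cb)/2},$$
which is the first claim.

Now put $x=\epsilon^2/(4-4\epsilon)$, so that (1) reads $\theta^2=(1-\epsilon)(1+x)$. For $c=2+2x/\epsilon=2+\epsilon/(2-2\epsilon)$, the inequality $\theta\le e^{-\epsilon/2}$ gives
$$\theta^c\le\theta^2e^{-x}=(1-\epsilon)(1+x)e^{-x}\le1-\epsilon .$$
This $c$ is at most $2+2\epsilon$ when $\epsilon\le3/4$. ■

By Theorem 1, the hypothesis holds whenever a non-faulty process is inaccurate at most $b$ times. For every fixed $\epsilon\in(0,1)$, we thus get $m=O(b+\log n)$.

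Inequality (2) is Theorems 6 and 7 of [GBB11]. The term $(2\epsilon)\log n$ in the latter is a misprint for $(2/\epsilon)\log n$, as its proof shows. Those statements do not restrict $\epsilon$, although their proof uses $\epsilon<0.684$. The next theorem, proved in the appendix, shows that nothing is lost in our condition on $c$.

**Theorem 6** *(Necessity of the Condition) Let $c>0$ satisfy $\theta^c>1-\epsilon$. For some $n$, either variant has a fault-free execution with initial weights $1/n$ in which $m-cb\to\infty$. Here $m$ counts the mistakes so far, and $b$ counts the wrong proposals so far of the best process.*

Consequently, (2) holds for all $n$ and all executions if and only if $\theta^{2+2\epsilon}\le1-\epsilon$. Theorem 5 therefore proves (2) for every $\epsilon$ for which it is true. It is false for $\epsilon=0.9$, since $0.55^{3.8}>0.1$.

## 5 ABA Algorithm with Weighted Byzantine Agreement

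The algorithm ABAW of [GBB11] uses the weighted protocol of Garg and Bridgman [GB10] in Step 2. Given common weights with $r<1/2$, that protocol provides termination, agreement and preservation of a unanimous input, without requiring $n\ge3f+1$. Our argument for Theorem 2 carries over and gives Theorem 9 of [GBB11].

**Theorem 7** *If $r_0<1/2$ and $\alpha>(1+r_0)/2$ in every iteration, then every iteration of ABAW(UI) terminates with agreement on the correct bit.*

**Proof:** Suppose this holds for all earlier iterations. The weights are then the initial ones, so $r=r_0<1/2$ and Step 2 behaves as in Theorem 1. Since $a>\Phi/2$, the decision is correct. ■

## 6 Conclusion and Future Work

The deterministic accuracy of ABA(UI) does not depend on the multiplicative rule: under its hypothesis, a first mistake is impossible and the rule is never invoked. The remaining guarantees follow from Lemma 1 together with short calculations. It remains open how many mistakes ABA(UI) can make, as a function of $\epsilon$ and the initial weights, when $\alpha>1/2$ with no margin. Our proof for that case gives no explicit bound.

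## References

[AHK12] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[DDG26] M. Dufay, M. A. Dzulfikar and S. Gilbert. Predictions can only help! Communication efficient Byzantine agreement with predictions. arXiv:2605.12935, 2026.

[Dic13] L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics*, 35(4):413–422, 1913.

[DMM+26] J. Dallot, D. Melnyk, T. Milentijevic, S. Schmid and P. Welters. Resilient Byzantine agreement with predictions. arXiv:2605.19452, 2026.

[GB10] V. K. Garg and J. Bridgman. A report on the weighted Byzantine agreement problem. Technical Report TR-PDS-2010-002, The University of Texas at Austin, 2010.

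[GBB11] V. K. Garg, J. Bridgman and B. Balasubramanian. Accurate Byzantine agreement with feedback. In *OPODIS*, 2011.

[GPS17] N. Gravin, Y. Peres and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. In *ICALP*, 2017.

[Haz19] E. Hazan. *Introduction to Online Convex Optimization*, Section 1.3.1. arXiv:1909.05207.

[LSP82] L. Lamport, R. Shostak and M. Pease. The Byzantine generals problem. *ACM Transactions on Programming Languages and Systems*, 4(3):382–401, 1982.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[PSL80] M. Pease, R. Shostak and L. Lamport. Reaching agreement in the presence of faults. *Journal of the ACM*, 27(2):228–234, 1980.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

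## 7 Appendix: Boundary Cases

The three main guarantees do not depend on this appendix.

### 7.1 Large Penalties

We split the voters almost evenly, a standard device in lower bounds for expert algorithms (see, for example, [GPS17]).

**Proof of Theorem 6:** Choose $\gamma\in(0,1/2)$ so small that $\rho=1-\epsilon(1/2+\gamma)$ satisfies $\rho^c>1-\epsilon$. Define $c'>c$ by $\rho^{c'}=1-\epsilon$, and fix $n\ge1/(\gamma(1-\epsilon))$.

In each iteration, list the processes from heaviest to lightest. Let the shortest prefix holding more than half of the weight propose the wrong bit, and let the rest propose the correct bit. Every iteration is a mistake, so the two variants coincide.

Processes with fewer penalties are always penalized first. By induction, any two penalty counts differ by at most one. Each weight is therefore at most $\Phi/(n(1-\epsilon))\le\gamma\Phi$, and the prefix weighs at most $(1/2+\gamma)\Phi$. Hence $\Phi\ge\rho^m$ after $m$ iterations.

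The best process is the heaviest, so $(1-\epsilon)^b/n\ge\Phi/n$. This gives $\rho^{c'b}\ge\rho^m$, that is, $b\le m/c'$. Thus $m-cb\ge(1-c/c')m\to\infty$. ■

### 7.2 Majority without a Margin

The last step of the following proof is the usual argument for Dickson's lemma [Dic13].

**Theorem 8** *If $\alpha>1/2$ in every iteration, then ABA(UI) makes only finitely many mistakes.*

**Proof:** Suppose there are infinitely many, and let $p_k$ be the non-faulty weight after $k$ mistakes. Each mistake penalizes less than half of that weight, so $u_k=p_k/\theta^k$ is strictly increasing. By Lemma 1(ii), $u_k\le\Phi_0$.

Put $\lambda=1-\epsilon$, $s_k=\lfloor k\log_\lambda\theta\rfloor$ and $\varphi_k=\theta^k\lambda^{-s_k}\in(\lambda,1]$. The fractional parts of $k\log_\lambda\theta$ are either periodic or dense in $[0,1)$. In both cases, $(\varphi_k)$ has an infinite non-decreasing subsequence. Along it,
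$$u_k\varphi_k=\lambda^{-s_k}p_k=\sum_i w_{i,0}\,\lambda^{e_{i,k}}$$
is strictly increasing and at most $\Phi_0$. Here $i$ ranges over the non-faulty processes of positive initial weight, and the $e_{i,k}$ are integers.

The upper bound $\Phi_0$ forces each sequence $(e_{i,k})_k$ to be bounded below. An integer sequence that is bounded below has an infinite non-decreasing subsequence. Passing to such a subsequence for each $i$ in turn makes the sum non-increasing, which is a contradiction. ■
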